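# With Four Categorical Factors, Optimizing pred(25) Within Any Polylogarithmic Ratio Is Quasi-NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pred(25) criterion counts the observations that a model predicts with a relative error of at most 25%. Ceberio, Kosheleva, and Kreinovich showed that maximizing this count over linear models is NP-hard. We study its approximation for very simple linear models, whose prediction is a sum of real-valued effects, one for each of a fixed number of categorical factors. For two factors and $K$ observations, the ratio $O(\log K)$ is easy to achieve. We prove that for four factors, no polynomial-time algorithm achieves any polylogarithmic ratio, unless all NP problems can be solved in quasi-polynomial time. Under the same assumption, for $2^s$ factors we rule out the ratio $\exp\big(c(\ln\ln K)^s/(\ln\ln\ln K)^{s-1}\big)$ for some $c=c(s)>0$. The proof converts matching-vector codes into hard data sets.

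## 1 Formulation of the Problem

**Fitting a model by counting good predictions.** One way to limit the influence of outliers is to give every observation one vote. An observed value $y$ votes for a model if the prediction $P$ satisfies $|P-y|\le\alpha|y|$, and we select the model with the most votes. For $\alpha=0.25$, this is the pred(25) criterion of software effort estimation.

**Exact optimization is hard.** Ceberio, Kosheleva, and Kreinovich [5] proved that finding the best linear model is NP-hard. Their reduction gives no constant-factor gap, and it uses observations that involve all the unknown parameters at once. This leaves room for good approximation algorithms, especially for simple models.

**Models with a few categorical factors.** Suppose that a project is described by its team, language, platform, and customer. The standard additive model assigns an effect to each category and predicts
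$$f_1(\text{team})+f_2(\text{language})+f_3(\text{platform})+f_4(\text{customer}).$$
This is a linear model in which all inputs are 0 or 1, and each observation has exactly four non-zero inputs.

**What is known about approximation.** The largest number of simultaneously satisfiable linear *equations* is hard to approximate [2], even with three unknowns per equation [14]. These results depend on the exact right-hand sides, which a 25% tolerance erases.

For 0/1 systems with a multiplicative tolerance, Elbassioni, Raman, Ray, and Sitters [10] proved polynomial inapproximability; see also [6]. In their systems, the unknowns are non-negative and the number of ones per row is unbounded.

A close relative of the two-factor problem is to fit as many given distances as possible by an ultrametric. Cohen-Addad, Fan, Lee, and de Mesmay [7] showed that this is Unique-Games-hard to approximate within any constant.

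**With few factors, a naive method often works.** We can set all factors but one to zero and fit each category of the remaining factor separately. Against models with non-negative effects, this loses only a constant depending on $\alpha$ and the number of factors. Against arbitrary two-factor models, it loses only $O(\log K)$, where $K$ is the number of observations. Both facts are proved in Proposition 3.

**Problem.** Is a logarithmic, or at least polylogarithmic, ratio achievable for every fixed number of factors?

**What this paper proves.** Unless NP has quasi-polynomial-time algorithms, the answer is negative already for four factors. This remains true if the algorithm may miss by any fixed factor, while the model it competes with gets credit only for exact predictions. To our knowledge, no super-polylogarithmic bound was known for relative-error fitting with a bounded number of 0/1 inputs per observation.

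The main step is a general reduction. It turns a translation-invariant locally decodable code with $q$ queries and $k$ message symbols (Definition 2) into an approximation gap $k^{\Omega(1)}$ for $q$ factors.

**Ideas taken from earlier work.** Our code is a matching-vector code in the style of Efremenko [9], built by the method of Barrington, Beigel, and Rudich [4] and Grolmusz [13]. The reduction uses several known devices:

- widely separated scales [10];
- guessing the provers' answers [12];
- hiding real questions among dummy ones [11];
- replacing a small fraction of the constraints by variables [15];
- expansion of random Cayley graphs [1];
- rounding by correlated sampling [8].

## 2 Main Result and Its Proof

We write $[n]=\{1,\dots,n\}$. QP is the class of problems solvable in deterministic time $2^{(\log n)^{O(1)}}$.

**Definition 1.** *A* $q$-factor data set *is a list of $K$ observations $(x_1,\dots,x_q,y)$, with repetitions allowed. Here $x_t$ is a category of the $t$-th factor, and $y$ is a positive rational number written in binary. A* model *consists of real-valued functions $f_1,\dots,f_q$, and its prediction is $P=\sum_t f_t(x_t)$. The model fits an observation*

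- exactly *if $P=y$;*
- with tolerance $\alpha$ *if $|P-y|\le\alpha y$;*
- within the factor $R$ *if $y/R\le P\le Ry$.*

*The* $q$-factor pred($\alpha$) problem *is to maximize the number of observations fitted with tolerance $\alpha$.*

*Comment.* A free term can be absorbed into $f_1$. Definition 1 of [5] measures the error relative to $P$ instead of $y$. For $0<\alpha<1$, multiplying all effects by $1-\alpha^2$ turns that version into ours.

**Proposition 1.** *Let $q\ge2$ and $s=\lfloor\log_2q\rfloor$. There is a constant $c>0$, depending only on $q$, such that the following holds for*
$$\Gamma(K)=\exp\left(c\,\frac{(\ln\ln K)^s}{(\ln\ln\ln K)^{s-1}}\right).$$
*Assume $\mathrm{NP}\not\subseteq\mathrm{QP}$, and fix an integer $R\ge2$. Then no quasi-polynomial-time algorithm finds, for every sufficiently large $q$-factor data set, a model that fits within the factor $R$ at least $1/\Gamma(K)$ times as many observations as can be fitted exactly.*

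*In particular, under this assumption, for $q\ge4$ and every $\alpha\in(0,1)$, the $q$-factor pred($\alpha$) problem has no polynomial-time approximation algorithm with ratio $(\log K)^{O(1)}$.*

**The known result from which we start.** Consider a 3-CNF formula with three distinct variables per clause. In its *$n$-fold clause–variable game*, we choose $n$ independent random clauses and a random variable in each. One prover sees the clauses and gives a satisfying assignment for each of them. The other prover sees the variables and gives their values. They win if their answers agree in all $n$ places.

The PCP theorem [3] and Raz's parallel repetition theorem [16] give a constant $\kappa\in(0,1)$ for which it is NP-hard to distinguish between:

- satisfiable formulas, and
- *far* formulas, for which, for every $n$, the provers win with probability at most $\kappa^n$.

We also need the following kind of code.

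**Definition 2.** *Let $G$ be a finite abelian group, given as a product of cyclic groups. A* $(q,k,\pi)$-scheme *over $G$ consists of offsets $g_{i,t}\in G$ and functions $\psi_{l,t}:G\to\mathbb Z$, for $i,l\in[k]$ and $t\in[q]$, such that the sum*
$$\sum_{t=1}^q\psi_{l,t}(z+g_{i,t})$$
*equals $0$ for all $z$ when $l\ne i$, and equals $1$ for at least a fraction $\pi$ of all $z$ when $l=i$.*

**Proposition 2.** *There is an absolute constant $\theta\in(0,1)$ with the following property. Fix integers $q,R\ge2$. Suppose that we are given a formula with $M$ clauses and the offsets of a $(q,k,\pi)$-scheme over $G$, where*
$$r=\left\lfloor\frac{\log_2k}{12q^2+3}\right\rfloor\ge1.$$
*Then, in deterministic time $2^{O(\log^3(Mk|G|))}$, we can construct a $q$-factor data set with at least $M$ observations such that:*

- *if the formula is satisfiable, some model exactly fits at least a fraction $\pi\,7^{-r}$ of the observations;*
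- *if the formula is far, every model fits within the factor $R$ at most a fraction $C_q\,\theta^r\,7^{-r}$ of them, where $C_q$ depends only on $q$.*

**Proof of Proposition 2.** A scheme lets one model make correct predictions on $k$ different scales, since the contributions of all unwanted scales cancel. We will disguise the argument $z$ by shifts that a satisfying assignment can undo. Parts 1–3 show that, for a far formula, these shifts cannot be undone even partially. Parts 4 and 5 build and analyze the data set.

**1°. A modified game.** A *question* is a clause or a variable. The *answers* to a clause are its seven satisfying assignments, and the answers to a variable are its two values. In both cases, we number the answers by elements of $[7]$.

Fix $\beta<(1-\kappa)/7$ such that $1/\beta$ is a positive integer. To *blur* a clause means to keep it with probability $1-\beta$, and otherwise to replace it by one of its variables, chosen at random. If $u$ is obtained by blurring $v$, and $b$ is an answer to $v$, then $b|u$ denotes the induced answer to $u$. For tuples, all this is done coordinate by coordinate, independently. Put
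$$\gamma=1-\beta+7\beta^2+\beta(1-\beta)\kappa<1.$$

**Lemma 1.** *Let the formula be far. Choose a random tuple $v$ of $r$ clauses and blur it twice, independently, obtaining $u$ and $u'$. Suppose that one prover answers $u$ by $a$, and another answers $u'$ by $a'$. Then the expected number of answers $b$ to $v$ with $b|u=a$ and $b|u'=a'$ is at most $\gamma^r$. The provers may use shared and private randomness.*

*Proof.* By averaging, we may assume that the provers are deterministic. Condition on the sets $S$ and $S'$ of coordinates in which $u$ and $u'$ contain variables.

Outside $S\cap S'$, the pair $(a,a')$ determines $b$, so there are at most $7^{|S\cap S'|}$ suitable answers $b$. There are none unless the provers agree on $S\setminus S'$. After we fix all choices in the other coordinates, this agreement is a win in the $|S\setminus S'|$-fold game. The expectation is therefore at most
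$$\mathbb E\big[7^{|S\cap S'|}\kappa^{|S\setminus S'|}\big]=\gamma^r.\qquad\square$$

**2°. Boards, points, and queries.** Choose a constant $\varepsilon\in(0,1/2)$ with $2^{H(\varepsilon)}6^\varepsilon\le\gamma^{-1/4}$, where $H$ is the binary entropy. Then a Hamming ball of radius $\varepsilon r$ in $[7]^r$ has at most $T=\gamma^{-r/4}$ elements. Choose a constant $\lambda>0$ with $\lambda^\varepsilon\le1/392$, and put
$$\theta=\max(\sqrt\gamma,\,7/8),\qquad\delta=8^{-r},\qquad\mu=2^{-12r}.$$
Finally, choose an integer $w=O(r+\log|G|)$ such that
$$168\,r\,|G|\,e^{-w\lambda^2/4}\le8^{-r}.\tag{1}$$

A *card* consists of a question and a table $[7]\to G$. A *random card* consists of a blurred random clause and a uniformly random table. A *board* is an array of cards with $r$ rows and $w$ columns. A *point* is a pair $(B,x)$, where $B$ is a board and $x\in G$.

A random *center* consists of the following choices:

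- a uniformly random *active* position in each row;
- independent random cards for all the other positions;
- a random tuple $v$ of $r$ clauses, and one of its $7^r$ answers $b$, chosen uniformly;
- a uniformly random $z\in G$.

Given a center, a *query with offset $g$* is generated as follows. Blur $v$ to get $u$, and draw uniformly random tables $m=(m_1,\dots,m_r)$. Put the card $(u_j,m_j)$ in the active position of row $j$, for each $j$. This completes a board $B$. The query is the point
$$\big(B,\ z+g+m(b|u)\big),\qquad\text{where }m(a)=\sum_{j=1}^r m_j(a_j).$$

Two properties will be used repeatedly. First, all cards of $B$ are independent random cards, so $B$ is independent of the active positions. Second, once all choices except $z$ are fixed, the second component of the query is uniform on $G$.

**3°. Two queries rarely fall into the same small class.**

**Lemma 2.** *Let the formula be far. Suppose that some points are colored so that, for each board $B$, each color is given to at most $\mu|G|$ points $(B,x)$. Draw two queries with the same offset independently from one random center. Then the probability that both are colored and have the same color is at most $12\,\theta^r7^{-r}$.*

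*Proof.* Since $z$ is uniform, we may take the offset to be $0$. We call the event in question a *collision*.

Fix the active positions, the inactive cards, and $u$. A point is now described by a pair $(m,x)$. For an answer $a$ to $u$ and a color $A$, let
$$p(a,z,A)=\Pr_m\big[(m,\,z+m(a))\text{ has color }A\big].$$
If $(m,x)$ has color $A$, we call the triple $(m,x,a)$:

- *rich* if $p(a,x-m(a),A)\ge\delta$, and *poor* otherwise;
- *ambiguous* if it is rich and $(m,x,a')$ is also rich for some $a'\ne a$;
- *spread* if $(m,\,x+m(a')-m(a))$ has color $A$ for some answer $a'$ at Hamming distance at least $\varepsilon r$ from $a$;
- *good* if it is rich, but neither ambiguous nor spread.

A colored query determines a triple, with $a=b|u$. We bound the contribution of each kind of triple.

*Poor triples.* Condition on the center, on the second query, and on the tuple $u$ of the first query. If the second query has color $A$, the first has this color with probability $p(a,z,A)$. In that event, it is poor only if this probability is below $\delta$. So a collision with a poor first query has probability at most $8^{-r}$.

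*Ambiguous triples.* Condition on everything except $m$ and $z$, so that $(m,x)$ is uniform. Let $\mu_A\le\mu$ be the fraction of pairs $(m,x)$ that have color $A$. The average of $p(a,z,A)$ over $z$ is $\mu_A$. Hence $p(a,z,A)\ge\delta$ for at most a fraction $\mu_A/\delta$ of all $z$.

For $a'\neq a$, the pair $(x-m(a),\,x-m(a'))$ is uniform on $G^2$. Summing over $a'$ and $A$, we see that the query is ambiguous with probability at most
$$7^r\sum_A(\mu_A/\delta)^2\le7^r\mu/\delta^2\le8^{-r}.$$

*Spread triples.* Call a board *expanding* if the following holds for every row, all distinct $d,d'\in[7]$, and every non-trivial character $\chi$ of $G$: the average of $\chi(\tau(d')-\tau(d))$ over the $w$ tables $\tau$ of that row has absolute value at most $\lambda$.

By Hoeffding's inequality for the real and imaginary parts, each of these conditions fails with probability at most $4e^{-w\lambda^2/4}$. By (1), a random board fails to be expanding with probability at most $8^{-r}$.

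Fix an expanding board $B$ and words $a,a'\in[7]^r$ at distance at least $\varepsilon r$. The active positions and $x$ are still independent and uniform. The shift $\Delta=m(a')-m(a)$ is thus a sum of independent contributions from the rows, and $|\mathbb E\,\chi(\Delta)|\le\lambda^{\varepsilon r}$ for every non-trivial $\chi$.

Let $1_A:G\to\{0,1\}$ be the indicator of color $A$ on this board. By Parseval's identity, the probability that $(B,x)$ and $(B,x+\Delta)$ have the same color is
$$\sum_A\sum_\chi|\widehat{1_A}(\chi)|^2\,\mathbb E\,\chi(\Delta)\le\sum_A\Big((\mathbb E1_A)^2+\lambda^{\varepsilon r}\,\mathbb E1_A\Big)\le\mu+\lambda^{\varepsilon r}.$$
A union bound over all pairs $(a,a')$ shows that the query is spread with probability at most
$$8^{-r}+49^r(\mu+\lambda^{\varepsilon r})\le3\cdot8^{-r}.$$

The same bounds apply to the second query. So collisions in which some query is not good have total probability at most $10\cdot8^{-r}$.

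*Good triples.* Fix the active positions and the inactive cards. The *name* of a good triple $(m,x,a)$ of color $A$ is the pair $(x-m(a),A)$. Let $\Omega(u,m)$ be the set of names that occur for given $u$ and $m$.

Good triples are not ambiguous, so each $x$ occurs in at most one of them. Hence $|\Omega(u,m)|\le|G|$. If $(m,x,a)$ and $(m,x',a')$ have the same name, then $x'=x+m(a')-m(a)$. Good triples are not spread, so at most $T$ answers share a name.

Now consider the following strategy for the game of Lemma 1. The provers share a random ordering of all names. On receiving $u$, a prover draws private tables $m$ and takes the first name in $\Omega(u,m)$. The prover then returns the answer from a uniformly random good triple with this name. If $\Omega(u,m)$ is empty, the answer is arbitrary.

Fix $v,u,m,u',m'$. Let $X$ be the set of pairs $(b,z)$ that produce a collision of two good queries. Take $(b,z)\in X$, and let $A$ be the common color. With probability at least $1/(2|G|T^2)$, the name $(z,A)$ is first in $\Omega(u,m)\cup\Omega(u',m')$ and the provers answer $b|u$ and $b|u'$. For a fixed $b$, these events are disjoint for different $z$. Lemma 1 therefore gives
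$$\frac{\mathbb E|X|}{2|G|T^2}\le\gamma^r.$$
So a collision of two good queries has probability
$$\frac{\mathbb E|X|}{7^r|G|}\le2\gamma^{r/2}7^{-r}.$$
Adding $10\cdot8^{-r}$ proves the lemma. $\square$

**4°. The data set, and the satisfiable case.** For each factor, the categories are the points. Put $\Lambda=4qR^2$. A random observation is generated as follows:

- choose a uniformly random $i\in[k]$ and a random center;
- independently for each $t\in[q]$, let the category of factor $t$ be a query from this center with offset $g_{i,t}$;
- set $y=\Lambda^i$.

All random choices can be made uniformly from finite sets of fixed sizes. The data set contains one observation for each outcome of these choices. There are at least $M$ and at most $k\,(2M|G|)^{O(rw)}$ outcomes, and each $y$ has $O(k)$ digits. This gives the stated running time.

Suppose that $\sigma$ is a satisfying assignment. It provides an answer to every question. For a board $B$, let $\sigma(B)\in G$ be the sum, over all cards, of the table entry at the answer provided by $\sigma$. Define
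$$f_t(B,x)=\sum_{l=1}^k\Lambda^l\,\psi_{l,t}\big(x-\sigma(B)\big).$$

With probability $7^{-r}$, the answer $b$ in the center is the one provided by $\sigma$. In this case, the $t$-th query satisfies $x-\sigma(B)=z'+g_{i,t}$, where $z'$ is $z$ minus the contribution of the inactive cards. The element $z'$ is uniform and is the same for all $t$. By Definition 2, the prediction then equals $\Lambda^i$ with probability at least $\pi$. This proves the first claim of Proposition 2.

**5°. The far case.** Take any model $f_1,\dots,f_q$. For $0\le i\le k$, define the *$i$-bin* of a point $(B,x)$ in factor $t$ as the integer
$$\big\lfloor f_t(B,x)/(R\Lambda^i)\big\rfloor.$$
The *$i$-density* of this point is the fraction of $x'\in G$ for which $(B,x')$ has the same $i$-bin. The bins are nested, so the $i$-density is non-decreasing in $i$.

If an observation with $y=\Lambda^i$ is fitted within the factor $R$, then $0<P\le R\Lambda^i$. Consequently,
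$$\text{the sum of its }q\text{ values of the }i\text{-bin lies in }\{1-q,\dots,1\}.\tag{2}$$

Put $\nu=\mu^q$. Every fitted observation falls into one of the following four cases.

*Case 1: at least two queries have $i$-density below $\mu$.* Fix $i$ and the two factors $t\ne t'$. Given the center, let $F(e)$ be the probability that query $t$ has $i$-density below $\mu$ and $i$-bin $e$. Define $F'(e)$ in the same way for $t'$.

Condition also on the other queries. By (2), there are $q+1$ possible values $n$ for the sum of the two bins. Each contributes at most
$$\sum_eF(e)F'(n-e)\le\frac12\sum_eF(e)^2+\frac12\sum_eF'(e)^2.$$
In factor $t$, color the points of $i$-density below $\mu$ by their $i$-bins. The average of $\sum_eF(e)^2$ over the center is then the collision probability of Lemma 2. The same holds for $F'$. So this case has probability at most
$$\binom q2(q+1)\cdot12\,\theta^r7^{-r}.$$

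*Case 2: one query has $i$-density below $\nu$, and all the others have $i$-density at least $\mu$.* Let $t$ be the exceptional factor, and fix all choices except $z$. This fixes all $q$ boards.

Each of the other boards has at most $1/\mu$ bins of density at least $\mu$. By (2), the bin of query $t$ must lie in a set of at most $(q+1)\mu^{1-q}$ integers, and this set does not depend on $z$. Each bin of density below $\nu$ is hit with probability below $\nu$. Summing over $t$, we see that this case has probability at most $q(q+1)\mu$.

*Case 3: all $i$-densities are at least $\nu$, but some query has $(i-1)$-density below $\nu$.* For a given point and factor, the density crosses the threshold $\nu$ for at most one $i$. The distribution of each single query does not depend on $i$. So this case has probability at most $q/k$.

*Case 4: all $(i-1)$-densities are at least $\nu$.* Fix all choices except $i$. This again fixes all $q$ boards. On the board $B$ of query $t$, sort the $|G|$ values $f_t(B,x)$ and mark every $\lceil\nu|G|\rceil$-th one. There are at most $1/\nu$ marks. Every bin of density at least $\nu$, on any scale, contains a marked value.

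Thus each term of the prediction is within $R\Lambda^{i-1}$ of a marked value. So some sum of $q$ marked values, one from each board, differs from $P$ by at most $qR\Lambda^{i-1}=\Lambda^i/(4R)$. This sum lies in the interval
$$\big[\Lambda^i/(2R),\ 2R\Lambda^i\big].$$
These intervals are disjoint for different $i$, because $\Lambda>4R^2$. There are at most $\nu^{-q}$ sums of marked values, so this case has probability at most $\nu^{-q}/k$.

Finally, $\nu^{-q}=2^{12q^2r}$ and $k\ge2^{(12q^2+3)r}$. Hence each of $\mu$, $1/k$, and $\nu^{-q}/k$ is at most $8^{-r}\le\theta^r7^{-r}$. Adding the four bounds proves Proposition 2. $\square$

**Proof of Proposition 1.** It remains to construct a scheme in which $k$ is large compared with $\log|G|$.

**1°. One prime.** Let $h\ge2$ and $k=h^h$. Identify $[k]$ with the set of words $[h]^h$, and let $d(i,l)$ be the Hamming distance. For a prime $p$, let $Q$ be the least power of $p$ exceeding $h^{1/s}$. By Vandermonde's identity and Lucas's theorem,
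$$\sum_{n=0}^{Q-1}\binom{Q-1}{n}\binom dn=\binom{d+Q-1}{Q-1}\equiv\begin{cases}1&\text{if }Q\mid d,\\0&\text{otherwise}\end{cases}\pmod p.\tag{3}$$

Consider the vector space over $\mathbb F_p$ with one coordinate for each pair $(D,\omega)$, where $D\subseteq[h]$, $|D|<Q$, and $\omega\in[h]^D$. Its dimension is at most $h^{2Q}$.

Let $\xi_i$ be the vector whose $(D,\omega)$-coordinate is $1$ if the restriction of $i$ to $D$ is $\omega$, and $0$ otherwise. Let $\varphi_l$ be the linear functional whose $(D,\omega)$-coefficient is $\binom{Q-1}{|D|}$ if $\omega$ differs from $l$ at every position of $D$, and $0$ otherwise.

Then $\varphi_l(\xi_i)$ is the left-hand side of (3) with $d=d(i,l)$. So it equals $1$ if $Q$ divides $d(i,l)$, and $0$ otherwise.

**2°. The scheme.** Carry out this construction for each of the first $s$ primes $p_1,\dots,p_s$, obtaining $Q_e$, $\xi_{i,e}$, and $\varphi_{l,e}$ for $e\in[s]$. Let $G$ be the direct sum of the $s$ vector spaces. Index $2^s$ of the factors by the subsets $E\subseteq[s]$, and put
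$$g_{i,E}=\sum_{e\in E}\xi_{i,e},\qquad\psi_{l,E}(z)=(-1)^{|E|}\prod_{e=1}^s\mathbf 1[\varphi_{l,e}(z_e)=0].$$
For the remaining $q-2^s$ factors, take zero offsets and zero functions. Then
$$\sum_E\psi_{l,E}(z+g_{i,E})=\prod_{e=1}^s\Big(\mathbf 1[\varphi_{l,e}(z_e)=0]-\mathbf 1[\varphi_{l,e}(z_e)+\varphi_{l,e}(\xi_{i,e})=0]\Big).$$

If $l\ne i$, then $1\le d(i,l)\le h<Q_1\cdots Q_s$. So some $Q_e$ does not divide $d(i,l)$, and the corresponding term of the product vanishes. If $l=i$, the product equals $1$ whenever all $\varphi_{l,e}(z_e)$ are zero. We thus have a $(q,h^h,\pi)$-scheme with $\pi=1/(p_1\cdots p_s)$. Since $Q_e\le p_eh^{1/s}$,
$$\ln\ln|G|=O(h^{1/s}\ln h).$$

**3°. Choice of parameters.** For a formula with a sufficiently large number $M$ of clauses, take
$$h=\left\lfloor\left(c_0\,\frac{\ln\ln M}{\ln\ln\ln M}\right)^s\right\rfloor.$$
If $c_0=c_0(q)>0$ is small enough, then $|G|\le M$ and $k\le M$. Moreover,
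$$\ln k=h\ln h=\Theta\left(\frac{(\ln\ln M)^s}{(\ln\ln\ln M)^{s-1}}\right).$$

Proposition 2 produces a data set in time $2^{O(\log^3M)}$, and $\ln\ln K=\Theta(\ln\ln M)$. The ratio between its two bounds is $\pi\theta^{-r}/C_q=k^{\Omega(1)}$. This exceeds $\Gamma(K)$ when $c=c(q)$ is small enough and $M$ is large. An algorithm of the kind described in Proposition 1 would therefore distinguish satisfiable formulas from far ones in quasi-polynomial time.

For the last statement, choose $R\ge1/(1-\alpha)$. An exact fit is a fit with tolerance $\alpha$, which in turn is a fit within the factor $R$. For $s\ge2$, the function $\Gamma(K)$ grows faster than every power of $\log K$. $\square$

*Comment.* Our hard data sets need both negative effects and more than two factors. The following simple observation shows this; its second part uses the idea of a semi-separated pair decomposition [17].

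**Proposition 3.** *Fix a rational $\alpha\in(0,1)$, and let $\rho=(1+\alpha)/(1-\alpha)$. The best model with only one non-zero factor can be found in polynomial time. If it fits $N$ observations with tolerance $\alpha$, then:*

- *every model with non-negative effects fits at most $q\lceil1+\log_\rho q\rceil N$ observations;*
- *for $q=2$, every model fits at most $2\lceil1+\log_\rho2\rceil\lceil\log_2(2K)\rceil N$ observations.*

**Proof.** For a category $x$, let $N_x$ be the largest number of observations involving $x$ that a single prediction can fit. It is found by checking the endpoints of the tolerance intervals. Summing over the categories of the best factor gives $N\ge\frac1q\sum_xN_x$.

One prediction fits all values $y$ in an interval whose endpoints have ratio $\rho$. So, for any $d>0$, at most $\lceil1+\log_\rho q\rceil N_x$ observations involving $x$ can be fitted by predictions from $[d,qd]$.

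If the effects are non-negative, charge each fitted observation to its category with the largest effect $d$. The prediction lies in $[d,qd]$, and the first claim follows.

For $q=2$, place the categories on the real line, at the positions $f_1(x)$ and $-f_2(x)$ respectively. For a fitted observation, the prediction is the distance between its two categories. Cut the sorted list of categories into two halves, and continue recursively. Charge each fitted observation to whichever of its categories is farther from the cut that separates them. If this category is at distance $d$ from the cut, the prediction lies in $[d,2d]$. Each category takes part in at most $\lceil\log_2(2K)\rceil$ cuts, and the second claim follows. $\square$

*Comment.* Our data sets contain only $k=K^{o(1)}$ different observed values, so a constant model fits a fraction $1/k$ of the observations. On these data sets, the gap $k^{\Omega(1)}$ is therefore optimal up to the constant in the exponent. By Proposition 2, schemes over smaller groups would give stronger lower bounds.

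We do not prove a matching upper bound for general data sets with $q\ge4$. For three factors, Proposition 1 rules out only the ratio $(\log K)^c$ for some $c>0$, and we leave open whether a polylogarithmic ratio is achievable. Our reduction also does not address data sets in which, say, 99% of the observations are promised to be fittable.
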